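\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{nota}{Notations}
\newtheorem*{assump}{Assumptions}
\newtheorem*{com}{Comments on the assumptions}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Minimax estimation of the law of a random smooth periodic drift in a fractional diffusion model on a fixed time interval}
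\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: We observe $n$ independent paths of $dX_t=S(t,X_t)dt+dW^H_t$ continuously on a fixed interval $[0,T]$, where $W^H$ is a fractional Brownian motion with index $H\in(\frac12,1)$. Each path has its own unobserved drift function $S$, drawn from an unknown law $\mu$. The drift has no parametric form. We assume that it is periodic in space and lies in a ball of $C^\beta$, with $\beta$ above a large threshold depending only on $H$. We prove that the minimax risk for estimating the infinite-dimensional law $\mu$, in the Wasserstein distance built on the uniform norm, has exact order $\log\log n/\log n$. This is also the optimal rate when $S$ is known to be a random constant. For $H=\frac12$, no consistent estimator exists on the same class. The estimator combines small Cameron--Martin shifts with disjoint supports, and it relies on the non-locality of the fractional likelihood.

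\section{Introduction}

Stochastic differential equations (SDEs) with random effects describe a population whose members follow different dynamics. One path is recorded for each member, and the aim is to learn how the dynamics are distributed. Parametric methods are developed, among others, by Delattre et al.\ \cite{DGS} and Delattre and Masuda \cite{DM}; see the review \cite{Del}. Comte et al.\ \cite{CGS} estimate the density of a scalar effect nonparametrically, and they use deconvolution when the effect is additive.

For equations driven by a fractional Brownian motion (fBm), El Omari et al.\ \cite{EEF} study kernel and histogram estimators and mention nonlinear drifts as a further problem. Our starting point is the work of Chebli, Fathallah and Slaoui \cite{CFS}, who formulate the general model
\begin{equation}\label{general}
dX_t=S(\phi,t,X_t)\,dt+\sigma(t)\,dW^H_t,\qquad H\in(\tfrac12,1).
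\end{equation}
They treat the case $S=a(x)+\phi b(t)$ with $a$ and $b$ known. Each effect is estimated by maximum likelihood, the estimates are smoothed by Bernstein polynomials, and the density of $\phi$ is recovered as $T$ and $n$ grow.

In these works the effect has finite dimension and acts on the drift in a prescribed way. We ask what can be learned from many short paths when this prescription is removed. There are two difficulties. First, no individual drift can be estimated consistently when $T$ is fixed. Second, the individuals found at a given position have been selected by their drifts, so that variation between individuals is confounded with dependence on the state. With Brownian noise the confounding can be complete. For instance, a Brownian motion with random drift $\pm1$ has the law of the diffusion with the nonrandom drift $\tanh x$; see Rogers and Pitman \cite{RP} and Fitzsimmons \cite{Fi}.

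We show that for $H>\frac12$, $\sigma=1$ and sufficiently smooth periodic drifts, neither difficulty affects the rate. The law of the whole function $(t,x)\mapsto S(t,x)$ can be estimated in Wasserstein distance at the rate $\log\log n/\log n$, however small the fixed horizon is. The rate is optimal. Indeed, the submodel of constant drifts is a Gaussian location mixture with bounded mixing law, for which Wu and Yang \cite{WY} obtained this same rate. The new part of our theorem is thus the upper bound. We know of no published rate of convergence for this problem when the drift has no parametric form.

As in \cite{KV,WY}, polynomial approximation reduces the problem to the estimation of moments of order about $k$, with a variance of at most $k^{Ck}$. In the Gaussian mixture, Hermite polynomials do this. Here we need three other ingredients.
\begin{itemize}
\item A signed weight concentrates the sample on paths that visit the whole period many times. Its mean is almost $1$ for every drift, which removes the selection effect.
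\item A third difference of the likelihood along a small asymmetric bump multiplies the likelihood approximately by $\partial_x^2S(t,X_t)$. This term vanishes for $H=\frac12$. First differences then give the part of $S$ that does not depend on $x$.
\item For bumps with disjoint supports, the log-likelihood has only pair interactions. This allows us to use a number of bumps of order $k$ at once without amplifying the errors.
\end{itemize}

Section \ref{s2} describes the model. Section \ref{s3} constructs the estimator and states the results, and Section \ref{s4} lists open questions. The proofs are in Section \ref{s5}. The classical results that they use are collected in the Appendix.

\section{Model, notations and assumptions}\label{s2}

We observe the real-valued processes $X^1,\dots,X^n$ given by
\begin{equation}\label{model}
dX^j_t=S_j(t,X^j_t)\,dt+dW^{H,j}_t,\qquad X^j_0=0,\qquad 0\le t\le T.
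\end{equation}
The $W^{H,j}$ are independent normalized fBms. The functions $S_j$ are unobserved, i.i.d.\ with law $\mu$, and independent of the noises. Let $\DD=[0,T]\times(\R/\mathbb Z)$. For an integer $\beta\geq1$ and $M>0$, let $\cS$ be the set of $S\in C^\beta(\DD)$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by $M$.

\begin{assump}\
\begin{itemize}
\item[$(A1)$] $H\in(\frac12,1)$, $T$, $M$ and $\beta$ are fixed and known.
\item[$(A2)$] $\mu$ belongs to the set $\mathcal P(\cS)$ of probability measures on $\cS$.
\item[$(A3)$] $\beta\ge 10^4/(1-H)$.
\end{itemize}
\end{assump}

\begin{com}
Assumption $(A2)$ places no regularity condition on the measure $\mu$, and its support may have infinite dimension. Periodicity makes the state space compact and excludes an unknown linear term in $x$. The threshold in $(A3)$ results from crude choices of exponents, which we have not tried to optimize.
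\end{com}

\begin{nota}
Let $\mathcal L$ be the set of functions $F:C(\DD)\to\R$ with $F(0)=0$ that are $1$-Lipschitz for the uniform norm. Put
$$\cW(\mu,\mu')=\sup_{F\in\mathcal L}\Big|\int F\,d\mu-\int F\,d\mu'\Big|.$$
For probability measures this is the Wasserstein distance of order one. We use the same formula for signed measures. Set
$$\alpha=H-\tfrac12,\qquad \iota=\frac{1-H}8,\qquad \eta=H-\iota,\qquad \tau=\frac{1-H}{10},$$
and note that $\eta>\max(2H-1,\frac7{16})$. We write $[v]_\eta$ for the H\"older seminorm, $\|v\|_\eta=\|v\|_\infty+[v]_\eta$, and $|\psi|$ for the total variation of a measure $\psi$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $H,T,M,\beta$. The tuning parameter $k$ is an integer, always assumed larger than such a constant.

Let $X$ be the canonical process, $R=1+[X]_\eta$ and $S[X](t)=S(t,X_t)$. Denote by $\PP_S$ the law of a path with drift $S$, so that $\PP_0$ is the law of fBm. Under $\PP_0$, $X$ has a Volterra representation with respect to a Brownian motion $B$. There is a causal linear operator $\cK$ such that adding $\int_0^\cdot v$ to $X$ adds $\int_0^\cdot\cK v$ to $B$. Put $\langle u,v\rangle=\int_0^T\cK u\,\cK v\,dt$. Then $\|v\|_H=\langle v,v\rangle^{1/2}$ is the Cameron--Martin norm of $\int_0^\cdot v$. For $S\in C^1(\DD)$, and for smooth $\gamma$ with $\gamma(0)=0$, define
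$$I_S=\int_0^T\cK(S[X])\,dB,\qquad L_S=e^{I_S-\frac12\|S[X]\|_H^2},\qquad \cE_\gamma=e^{\int_0^T\cK\dot\gamma\,dB-\frac12\|\dot\gamma\|_H^2}.$$
These are functionals of $X$. The Girsanov and Cameron--Martin formulas \cite{DU,NO} read
\begin{equation}\label{CM}
d\PP_S=L_S\,d\PP_0,\qquad \E_0[\Psi(X)\cE_\gamma]=\E_0\Psi(X+\gamma).
\end{equation}
\end{nota}

\section{Estimation of the law of the drift}\label{s3}

\subsection{Approximation based on Jackson polynomials}

For integers $\lambda_1\ge0$ and $\lambda_2$, put $\lambda=(\lambda_1,\lambda_2)$ and $|\lambda|=1+\lambda_1+|\lambda_2|$. Let $e_\lambda(t,x)$ be the Chebyshev polynomial of degree $\lambda_1$ in $2t/T-1$, multiplied by $\cos2\pi\lambda_2x$ if $\lambda_2\ge0$ and by $\sin2\pi\lambda_2x$ otherwise. Every $S\in\cS$ has an expansion $S=\sum c_\lambda(S)e_\lambda$. The functional $c_\lambda$ is a measure of total variation at most $4$, and
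$$|c_\lambda(S)|\le C|\lambda|^{-\beta},\qquad\|e_\lambda\|_\infty\le1,\qquad\|e_\lambda\|_{C^1}\le C|\lambda|^2.$$
Fix $C_*\ge1$ such that $|c_\lambda(S)|\le C_*|\lambda|^{-6}$ on $\cS$, and set
$$\Lambda=\{\lambda:|\lambda|\le k^{1/3}\},\qquad k_\lambda=\lfloor k|\lambda|^{-3}\rfloor,\qquad \varrho_\lambda=2C_*|\lambda|^{-6},\qquad \mathcal B=\prod_{\lambda\in\Lambda}[-\varrho_\lambda,\varrho_\lambda].$$
Write $c(S)=(c_\lambda(S))_{\lambda\in\Lambda}$, and $S_u=\sum_{\Lambda}u_\lambda e_\lambda$ for $u\in\mathcal B$. The box $\mathcal B$ contains every $u$ with $|u-c(S)|_\infty\le k^{-2}$.

Let $\Pi_k$ be the space of polynomials on $\R^\Lambda$ of degree at most $k_\lambda$ in the variable $\lambda$. Their total degree is at most $\sum k_\lambda\le Ck$. For $P\in\Pi_k$, put $\|P\|=\sup_{\mathcal B}|P|$ and
$$\omega_k(P)=k^{-1}\|P\|+\sup\{|P(u)-P(u')|:\ u,u'\in\mathcal B,\ |u-u'|_\infty\le k^{-2}\}.$$
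Let $\rho$ be the product of the arcsine laws on the sides of $\mathcal B$. With the Jackson kernels $\mathcal J_d$ of the Appendix, define for $u\in\mathcal B$ the polynomial
$$P_u(z)=\prod_{\lambda\in\Lambda}\mathcal J_{k_\lambda}(z_\lambda/\varrho_\lambda,\,u_\lambda/\varrho_\lambda).$$
If the drifts were observed, $n^{-1}\sum_jP_u(c(S_j))\,\rho(du)$ would estimate the law of $c(S)$. We need a substitute for $P(c(S_j))$ that depends only on $X^j$.

\subsection{Almost unbiased estimation of polynomials of the drift}

Assumptions $(A1)$--$(A3)$ hold throughout this subsection. Let $m=\lceil k^\tau\rceil$. We call a path \emph{sweeping} if $R\le k$ and its oscillation is at least $1$ on each interval $\frac Tm[l+\frac13,l+\frac23]$, $0\le l<m$. Let $\Sigma$ be the set of sweeping paths. It is a rare event, and its probability depends on $S$. The following weight compensates for this dependence.

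\begin{prop}\label{p1}
There is a functional $G$, not depending on $S$, such that $\E_0G^8\le e^{Ck}$ and, for all $S\in\cS$,
$$|\E_SG-1|\le C/k,\qquad \E_S|G|\le C,\qquad \E_S[|G|\one_{\Sigma^c}]\le C/k.$$
\end{prop}

The next result is the central step. On a sweeping path, multiplying the likelihood by a polynomial of the drift is almost the same as combining its translates.

\begin{prop}\label{p2}
There are a finite family of smooth shifts $\gamma$ and measurable coefficients $a_\gamma[P](X)$, none of which depends on $S$, with the following properties.
\begin{enumerate}
\item The coefficients are linear in $P\in\Pi_k$ and vanish outside $\Sigma$. Moreover,
$$\|\dot\gamma\|_H^2\le Ck,\qquad\sum_\gamma\|a_\gamma[P]\|_{L^\infty(\PP_0)}\le k^{Ck}\|P\|.$$
\item For each $S\in\cS$ there is an event $\cG_S$, with $\PP_0(\cG_S^c)\le e^{-ck^2}$, such that on $\cG_S\cap\Sigma$
$$\Big|\sum_\gamma a_\gamma[P](X)\frac{L_S(X+\gamma)}{L_S(X)}-P(c(S))\Big|\le C\omega_k(P).$$
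\end{enumerate}
\end{prop}

Formula \eqref{CM} turns this combination into a statistic, namely
$$g[P](X)=\sum_\gamma G(X-\gamma)\,a_\gamma[P](X-\gamma)\,\cE_\gamma(X).$$

\begin{prop}\label{p3}
For all $S\in\cS$ and $P\in\Pi_k$,
$$|\E_S\,g[P]-P(c(S))|\le C\omega_k(P),\qquad \E_S\,g[P]^2\le k^{Ck}\|P\|^2.$$
\end{prop}

\subsection{The estimator and its minimax optimality}

Let $\tilde\mu_n$ be the image under $u\mapsto S_u$ of the signed measure
$$\frac1n\sum_{j=1}^ng[P_u](X^j)\,\rho(du).$$
The set $\mathcal P(\cS)$ is totally bounded for $\cW$. Fix a finite $1/k$-net of it, and let $\hat\mu_n$ be the first point of the net that minimizes $\cW(\cdot,\tilde\mu_n)$. Below, $\E_\mu$ denotes expectation in model \eqref{model}.

\begin{theor}\label{t1}
Under $(A1)$--$(A3)$, for all large $n$,
$$c\,\frac{\log\log n}{\log n}\ \le\ \inf_{\hat\mu}\sup_{\mu\in\mathcal P(\cS)}\E_\mu\cW(\hat\mu,\mu)\ \le\ C\,\frac{\log\log n}{\log n},$$
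where the infimum is over all estimators based on $X^1,\dots,X^n$. The upper bound is attained by $\hat\mu_n$ with $k=\lfloor c_0\log n/\log\log n\rfloor$, for a small constant $c_0>0$. The lower bound already holds for laws carried by constant drifts.
\end{theor}

\begin{coro}\label{c1}
Under $(A1)$--$(A3)$, the law of one path determines $\mu$. Suppose moreover that $\phi_j=\Theta(S_j)$, where $\Theta$ is a known $\R^d$-valued map that is Lipschitz for the uniform norm on a set carrying $\mu$. Then the law of $\phi_1$ can be estimated with Wasserstein risk at most $C_\Theta\log\log n/\log n$.
\end{coro}

This applies to \eqref{general} with $\sigma=1$, whenever the known functions $S(\phi,\cdot,\cdot)$ lie in $\cS$ and $|\phi-\phi'|$ is at most a constant times $\|S(\phi,\cdot,\cdot)-S(\phi',\cdot,\cdot)\|_\infty$. The dependence on $\phi$ may be nonlinear.

\begin{ex}[Linear model with unknown coefficients]
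Let $S_j(t,x)=a_j(x)+\phi_jb_j(t)$ belong to $\cS$, with $\int_0^1a_j=0$ and $b_j(0)=1$. The functions $a_j$ and $b_j$ are unknown. They may vary with $j$ and be correlated with $\phi_j$. Since $\phi_j=\int_0^1S_j(0,x)\,dx$, Corollary \ref{c1} applies. The resulting rate cannot be improved even if one knows that $a_j=0$ and $b_j=1$.
\end{ex}

The theorem fails for Brownian noise, by a periodic version of the classical example recalled in the Introduction.

\begin{prop}\label{p4}
Let $H=\frac12$. For every $\beta$, $M$ and $T$, two distinct elements of $\mathcal P(\cS)$ give the same law to the observations. Hence no estimator is consistent on $\mathcal P(\cS)$.
\end{prop}

\section{Conclusion and perspective}\label{s4}

For $H>\frac12$ and sufficiently smooth periodic drifts, the law of an entire random function is estimated on a fixed horizon at the rate of a single additive effect. The estimator is a theoretical device: its constants are very large, and we do not propose it for numerical use. We do not know the smallest $\beta$ for which Theorem \ref{t1} holds, nor the rate below that value. Non-periodic drifts, a time-dependent $\sigma$, the range $H<\frac12$ and discrete observations are not treated here.

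\section{Proofs}\label{s5}

Identities between functionals of $X$ and their translates hold almost surely. Only finitely many shifts are used, and each of them preserves null sets.

\subsection{Preliminary lemmas}

Let $\kappa(t)=H(2H-1)|t|^{2H-2}$. For a compactly supported $\eta$-H\"older function $u$ on $\R$, put
$$\cA u(t)=c_H\int_\R\frac{u(t)-u(s)}{|t-s|^{2H}}\,ds.$$
Since $\eta>2H-1$, the function $\cA u$ is bounded, and it is $O(|t|^{-2H})$ at infinity. The Fourier multipliers of $\cA$ and of convolution by $\kappa$ are positive multiples of $|y|^{2H-1}$ and $|y|^{1-2H}$. We choose $c_H>0$ so that $\kappa*\cA u=u$.

\begin{lem}\label{l1}
To each such $u$ one can attach a number $D(u)\ge0$ so that
$$\Big|\langle u,v\rangle-\int_\R v\,\cA u\Big|\le D(u)D(v),\qquad D(u)\le C\|\cA u\|_{L^{1/H}(\R\setminus[0,T])},$$
$$\|u\|_H^2+D(u)^2=\frac{c_H}2\iint_{\R^2}\frac{(u(t)-u(s))^2}{|t-s|^{2H}}\,ds\,dt.$$
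Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_H$ act on the restrictions to $[0,T]$.
\end{lem}

\begin{proof}
Take a two-sided fBm and put $\zeta_u=\int_\R\cA u\,dW^H$. Then $\E[\zeta_uW^H_t]=\int_0^tu$ and $\E[\zeta_u\zeta_v]=\int v\,\cA u$. Let $\zeta_u^0$ be the projection of $\zeta_u$ on the closed span of $(W^H_t)_{0\le t\le T}$. By the definition of the Cameron--Martin space, $\langle u,v\rangle=\E[\zeta^0_u\zeta^0_v]$. Set $D(u)=\|\zeta_u-\zeta^0_u\|_{L^2}$. The first and third claims follow by orthogonality. The second follows from (F1), because $\int_0^T\cA u\,dW^H$ belongs to the span.
\end{proof}

We record two consequences. Suppose that $v$ is supported in an interval of length $\eps$, with $|v|\le y$ and $[v]_\eta\le y\eps^{-\eta}$. Scaling gives
\begin{equation}\label{scale}
\|v\|_H+D(v)\le Cy\,\eps^{1-H}.
\end{equation}
Next, extend $v\in C^\eta[0,T]$ linearly to zero on $[-1,0]$ and $[T,T+1]$. Then $\|v\|_H+D(v)\le C\|v\|_{\eta/2}$, again because $\eta>2H-1$. As $S$ is bounded and Lipschitz, it follows that $\|S[X]\|_H^2\le CR$. Fernique's theorem and (F4) now give, uniformly on $\cS$,
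\begin{equation}\label{mom}
\E_S\,e^{cR^2}\le C,\qquad \E_0L_S^4\le C.
\end{equation}
The same bound verifies Novikov's condition for \eqref{CM}.

A \emph{profile} is a function $\ell\in C_c^\infty(0,1)$ whose moments of orders $0,\dots,20$ vanish. For a profile, put $\varphi_\ell=\cA\ell'$. We have $\int\varphi_\ell=0$, and a Taylor expansion of the kernel gives $|\varphi_\ell(u)|\le C_\ell(1+|u|)^{-23}$.

\begin{lem}\label{l2}
Let $\ell$ be a profile and $\gamma=\ell((\cdot-s)/\eps)$, where $\eps\le1$ and $[s-\sqrt\eps,s+\sqrt\eps]\subset[0,T]$. For $v\in C^\eta[0,T]$,
$$\Big|\langle\dot\gamma,v\rangle-\eps^{1-2H}\int_{|u|\le\eps^{-1/2}}\varphi_\ell(u)\,[v(s+\eps u)-v(s)]\,du\Big|\le C_\ell\,\eps^{10}\|v\|_\eta.$$
\end{lem}

\begin{proof}
We have $\cA\dot\gamma=\eps^{-2H}\varphi_\ell((\cdot-s)/\eps)$. This function has integral zero. Its $L^1$ and $L^{1/H}$ norms on $\{|t-s|>\sqrt\eps\}$ are at most $C_\ell\eps^{10}$. Apply Lemma \ref{l1} to $\dot\gamma$ and the extension of $v$.
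\end{proof}

The next lemma uses the non-locality of $\cA$. In the Brownian case $\cA$ is the identity, and $\int\ell^2\ell'$ is always zero.

\begin{lem}\label{l3}
There is a profile $\ell_0$ with $\ell_0(1-u)=\ell_0(u)$ and $\max\ell_0=2$. There is a profile $\ell_1$ with $\int\ell_1^2\varphi_{\ell_1}=\frac13$.
\end{lem}

\begin{proof}
Let $\ell\ne0$ be a profile, for instance the $21$st derivative of a bump. A multiple of $\ell(3u)+\ell(3-3u)$ serves as $\ell_0$.

For $u>1$ we have $\varphi_\ell(u)=-c_H\int\ell'(s)(u-s)^{-2H}ds$. Expand in powers of $s/u$. All the binomial coefficients are nonzero, and the moments of $\ell'$ do not all vanish. Hence $\varphi_\ell$ has a constant nonzero sign near $+\infty$. Let $\bar\ell$ be a translate of $\ell$ supported in that region. The polynomial
$$y\longmapsto\int(\ell+y\bar\ell)^2\,\cA(\ell'+y\bar\ell')$$
has quadratic coefficient $\int\bar\ell^{\,2}\varphi_\ell\ne0$. Choose $y$ where it does not vanish. Rescale time to bring the support of $\ell+y\bar\ell$ into $(0,1)$, and multiply by a suitable real constant.
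\end{proof}

Fix $S$. For a shift $\gamma$, put $\Delta_\gamma=S[X+\gamma]-S[X]$ and $h(\gamma)=\log L_S(X+\gamma)-\log L_S(X)$. By the definition of $L_S$,
\begin{equation}\label{h}
h(\gamma)=\int_0^T\cK\Delta_\gamma\,dB-\langle S[X],\Delta_\gamma\rangle-\tfrac12\|\Delta_\gamma\|_H^2+\langle\dot\gamma,S[X]+\Delta_\gamma\rangle.
\end{equation}
If the $\gamma_i$ have disjoint supports, then $\Delta_{\sum\gamma_i}=\sum\Delta_{\gamma_i}$. This yields the exact identity
\begin{equation}\label{pair}
h\Big(\sum_i\gamma_i\Big)=\sum_ih(\gamma_i)+\sum_{i<i'}J(\gamma_i,\gamma_{i'}),\qquad
J(\gamma,\theta)=\langle\dot\gamma,\Delta_\theta\rangle+\langle\dot\theta,\Delta_\gamma\rangle-\langle\Delta_\gamma,\Delta_\theta\rangle.
\end{equation}
We control the pair terms by an elementary form of the high-temperature expansion of statistical mechanics.

\begin{lem}\label{l4}
Let $\mathfrak m_i$ be finitely many signed measures of total mass $1$ on finite sets. If the functions $J_{ii'}$ satisfy $\zeta:=\sum_{i<i'}|\mathfrak m_i||\mathfrak m_{i'}|\,\|J_{ii'}\|_\infty\le1$, then
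$$\Big|\int\exp\Big(\sum_{i<i'}J_{ii'}(r_i,r_{i'})\Big)\prod_i\mathfrak m_i(dr_i)-1\Big|\le2\zeta.$$
\end{lem}

\begin{proof}
Expand the exponential. In a product of $l$ factors $J_{ii'}$, the variables that do not occur integrate to $1$. Since $|\mathfrak m_i|\ge1$, the terms of order $l$ contribute at most $\zeta^l/l!$.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

Let $\delta=k^{-1/4}$ and $\nu=2\lceil1/\tau\rceil$. For $U\subset\{1,\dots,\nu\}$, put
$$\theta_U(t)=\sum_{i\in U}\sum_{l=0}^{m-1}\ell_0\Big(\frac{t-t_{l,i}}\delta\Big),\qquad t_{l,i}=\frac Tm\Big(l+\frac13+\frac i{3(\nu+1)}\Big),$$
and define
$$G=\sum_{U\ne\emptyset}(-1)^{|U|+1}\cE_{\theta_U}.$$
By \eqref{scale}, $\|\dot\theta_U\|_H\le Cm\delta^{-H}\le C\sqrt k$. Hence $\E_0G^8\le e^{Ck}$.

The points $t_{l,i}$ are separated by $c/m$, which is much larger than $\sqrt\delta$. Apply Lemma \ref{l2} to the bump at $s=t_{l,i}$, with $v=S[X+\theta_U]$. For $|u|\le\delta^{-1/2}$,
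$$v(s+\delta u)-v(s)=\big[S(s,X_s+\ell_0(u))-S(s,X_s)\big]+O(R|\delta u|^\eta).$$
The bracket is supported in $[0,1]$ and is even about $\frac12$, whereas $\varphi_{\ell_0}$ is odd about $\frac12$. So the bracket contributes nothing. Summing over the bumps, and using \eqref{scale} for $\Delta_{\theta_U}$, we get
$$|\langle\dot\theta_U,S[X+\theta_U]\rangle|+\|\Delta_{\theta_U}\|_H\le CmR\,\delta^{1-H-\iota}\le CRk^{-\tau}.$$
The first two terms of \eqref{h} form the integral of $\cK\Delta_{\theta_U}$ against a $\PP_S$-Brownian motion. Therefore (F4) and \eqref{mom} give
\begin{equation}\label{hexp}
\E_S\exp\big(ck^\tau|h(\theta_U)|\big)\le C.
\end{equation}

By \eqref{CM}, $\E_S[\Psi\cE_{\theta_U}]=\E_S[\Psi(X+\theta_U)e^{h(\theta_U)}]$. Taking $\Psi=1$ shows that $\E_S|G|\le C$. If $U\neq\emptyset$ and $R\le k^{1/10}$, then $R\delta^\eta\le1$ and $X+\theta_U$ is sweeping. Taking $\Psi=\one_{\Sigma^c}$ therefore gives $\E_S[|G|\one_{\Sigma^c}]\le C\exp(-ck^{1/5})$. Finally,
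$$1-\E_SG=\E_S\sum_U(-1)^{|U|}e^{h(\theta_U)}.$$
By \eqref{pair}, $h(\theta_U)$ is a polynomial of degree two in the $\nu$ indicators $\one_{i\in U}$. The alternating sum thus annihilates $h(\theta_U)^l$ for $l<\nu/2$. The Taylor remainder is at most $|h|^{\nu/2}e^{|h|}$, whose mean is $O(k^{-\tau\nu/2})=O(1/k)$ by \eqref{hexp}. \qed

\subsection{Proof of Proposition \ref{p2}}

Write $S=p+V$, where $p(t)=\int_0^1S(t,x)\,dx$.

\paragraph{Step 1: two fields that determine the drift.}
Let $\varpi(t)=t(T-t)$ and $\beta_1=\lceil402/\tau\rceil$. Assumption $(A3)$ gives $\beta\ge2\beta_1+6$. Expand $p$ in the polynomials orthonormal for the weight $\varpi^{-\alpha}$ on $[0,T]$. By (F2), the coefficient of degree $l$ is $O(l^{-\beta})$. Divide each coefficient by the corresponding eigenvalue in (F3), and call the resulting series $\tilde p$. Its term of degree $l$ has $C^d$ norm $O(l^{2d+2-\beta})$, by (F3) and Markov's inequality. Hence $\|\tilde p\|_{C^{\beta_1+1}}\le C$, and $f_p=\varpi^{-\alpha}\tilde p$ solves
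$$\int_0^T\kappa(t-s)f_p(s)\,ds=p(t),\qquad 0\le t\le T.$$
In the notation of the proof of Lemma \ref{l1}, this says that $\zeta_p^0=\int_0^Tf_p\,dW^H$. Consequently
\begin{equation}\label{fp}
\langle v,p\rangle=\int_0^Tvf_p\,dt,\qquad v\in C^\eta[0,T].
\end{equation}
Put $u_p=-\varpi^{1+\alpha}f_p'=\alpha\varpi'\tilde p-\varpi\tilde p'$ and
$$U_1=\partial_x^2S,\qquad U_2=-\varpi^{1+\alpha}(f_p'+f_p\,\partial_xS)=u_p-\varpi\tilde p\,\partial_xS.$$
Both fields are bounded in $C^{\beta_1}(\DD)$, uniformly on $\cS$. Fix a constant $A$ with $|U_1|,|U_2|\le A/4$. We claim that there are measures $\psi_\lambda$ on $\DD$, not depending on $S$, such that
\begin{equation}\label{psi}
\begin{aligned}
c_\lambda(S)&=\textstyle\int U_1\,d\psi_\lambda,&|\psi_\lambda|&\le C,&&\text{if }\lambda_2\ne0,\\
c_\lambda(S)&=\textstyle\int U_2\,d\psi_\lambda+O(k^{8-\beta}),\quad&|\psi_\lambda|&\le Ck^3,&&\text{if }\lambda_2=0.
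\end{aligned}
\end{equation}
The first line holds because $c_\lambda(U_1)=-(2\pi\lambda_2)^2c_\lambda(S)$.

For the second, suppose first that $p$ is any polynomial of degree at most $k$. Then so is $\tilde p$. At the two endpoints, $|u_p|=\alpha T|\tilde p|$. By Markov's inequality,
$$|\tilde p|\le C\|u_p\|_\infty+Ck^{-3}\|\tilde p\|_\infty$$
within distance $t_0=k^{-5}$ of the endpoints. On $[t_0,T-t_0]$, integration of $f_p'$ from $t_0$ gives
$$|\tilde p|\le C|f_p|\le Ct_0^{-\alpha}\big(|\tilde p(t_0)|+\|u_p\|_\infty\big)\le Ck^{5/2}\|u_p\|_\infty+Ck^{-1/2}\|\tilde p\|_\infty.$$
Thus $\|p\|_\infty\le C\|\tilde p\|_\infty\le Ck^3\|u_p\|_\infty$. By the Hahn--Banach theorem, the functional $u_p\mapsto c_\lambda(p)$ is represented by a measure on $[0,T]$ of total variation at most $Ck^3$. For general $S\in\cS$, truncating the orthogonal series at degree $k$ changes $p$ and $u_p$ by $O(k^{5-\beta})$. Since $\int_0^1U_2(t,x)\,dx=u_p(t)$, the claim follows.

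\paragraph{Step 2: sites and quadrature.}
Divide $[0,T]$ into $k^6$ equal cells. In the second fifth of each cell, place $N_1=k^{402}$ equally spaced points, called sites of the first kind. In the fourth fifth, place $N_2=k^{12}$ equally spaced sites of the second kind. Denote the sites by $s_i$, with $i\in\mathcal I_1$ or $i\in\mathcal I_2$ according to their kind.

Let $X\in\Sigma$, let $\psi$ be a signed measure on $\DD$, and let $d\in\{1,2\}$. We claim that there are weights $(w_i)_{i\in\mathcal I_d}$, measurable in $X$, such that for all $U\in C^{\beta_1}(\DD)$
\begin{equation}\label{quad}
\sum|w_i|\le2|\psi|,\quad\ \sum w_i^2\le\frac{4|\psi|^2}{N_d},\quad\ \Big|\int U\,d\psi-\sum w_iU(s_i,X_{s_i})\Big|\le Ck^{-201}|\psi|\,\|U\|_{C^{\beta_1}}.
\end{equation}
We use the norming-set argument of \cite{JSW}. Split $\mathcal I_d$ into $N_d$ groups, each with one site per cell. The path is sweeping and varies by at most $Ck^{1-6\eta}\le C/m$ on a cell. So the points $(s_i,X_{s_i}\bmod1)$ of one group are $C/m$-dense in $\DD$.

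Let $\mathcal V$ be the span of the $e_\lambda$ with $\lambda_1,|\lambda_2|\le c\sqrt m$. For $c$ small, the inequalities of Markov and Bernstein show that the uniform norm on $\mathcal V$ is at most twice the maximum over the group. The Hahn--Banach theorem gives weights on the group, of $\ell^1$ norm at most $2|\psi|$, that represent $\psi$ on $\mathcal V$. Among these take the vector of least Euclidean norm, which is a Borel function of $X$. By (F2), its error on $U$ is at most $C|\psi|m^{-\beta_1/2}\|U\|_{C^{\beta_1}}$. Averaging over the groups proves \eqref{quad}.

For $|\lambda|\le k$, let $w_{\lambda i}$ be the weights attached to $\psi_\lambda$. We use the sites of the first kind if $\lambda_2\ne0$ and those of the second kind if $\lambda_2=0$.

\paragraph{Step 3: the shifts and the coefficients.}
Let $\eps_2=k^{-21}$ and $\eps=k^{-E}$, where the large constant $E$ is fixed in Step 5. Choose $\ell_2\in C_c^\infty(0,1)$ with integral $1$. Each site $i$ receives a bump $\gamma_i$ and a vector $d_i=(d_i(0),d_i(1),\dots)$:
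\begin{align*}
\gamma_i&=\eps^H\ell_1((\cdot-s_i)/\eps),&d_i&=A^{-1}\eps^{-1-H}\,(-1,3,-3,1),&&i\in\mathcal I_1,\\
\gamma_i&=\eps_2^2\,\ell_2((\cdot-s_i)/\eps_2),&d_i&=A^{-1}\varpi(s_i)^{1+\alpha}\eps_2^{-3}\,(-1,1),&&i\in\mathcal I_2.
\end{align*}
The supports are at distance at least $ck^{-408}$ from each other, and at least $ck^{-6}$ from $\{0,T\}$.

Let $r=(r_i)$, with $r_i\in\{0,1,2,3\}$ on $\mathcal I_1$ and $r_i\in\{0,1\}$ on $\mathcal I_2$, and put $\gamma_r=\sum r_i\gamma_i$. Let $\xi=(\xi_i)$ be a vector of signs. We write $r=(r',r'')$ and $\xi=(\xi',\xi'')$ for the parts indexed by $\mathcal I_1$ and $\mathcal I_2$. Define
$$K_\xi(r)=\prod_i\tfrac12\big(\one_{r_i=0}+\xi_id_i(r_i)\big)=K_{\xi'}(r')K_{\xi''}(r'').$$
If $\Psi(\xi)=\sum_{|U|\le l}\Psi_U\prod_{i\in U}\xi_i$ is a polynomial of degree at most $l$ in the signs, then
\begin{equation}\label{walsh}
\sum_\xi\Psi(\xi)K_\xi(r)=\sum_{|U|\le l}\Psi_U\prod_{i\in U}d_i(r_i)\prod_{i\notin U}\one_{r_i=0}.
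\end{equation}
This vanishes if $r$ has more than $l$ nonzero entries. Since $|\Psi_U|\le\max|\Psi|$, its absolute values sum over $r$ to at most $k^{Cl}\max|\Psi|$.

The signs will behave like coins whose means are the values of $U_1/A$ and $U_2/A$ along the path. We therefore set
$$\hat c_\lambda(\xi)=A\sum_iw_{\lambda i}\xi_i,\qquad \hat V=\sum_{|\lambda|\le k,\ \lambda_2\ne0}\hat c_\lambda(\xi)\,e_\lambda,\qquad\Phi(\xi)=P\big((\hat c_\lambda(\xi))_{\lambda\in\Lambda}\big).$$
The function $\hat V$ depends on $\xi$ only through $\xi'$. The function $\Phi$ has degree at most $Ck$. Since $|\hat c_\lambda|\le Ck^3$, the growth bound in (F2) gives $|\Phi|\le k^{Ck}\|P\|$. Applying \eqref{walsh} in the variables $\xi''$, we obtain a constant $C_1$ such that
\begin{equation}\label{C1}
\Phi_{r''}(\xi'):=\sum_{\xi''}\Phi(\xi)K_{\xi''}(r'')\quad\text{satisfies}\quad\sum_{r''}|\Phi_{r''}(\xi')|\le k^{C_1k}\|P\|.
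\end{equation}

Define $L_{\hat V}$ through $I_{\hat V}=\sum\hat c_\lambda I_{e_\lambda}$, and put
$$\hat h(\xi',r'')=\log L_{\hat V}(X+\gamma_{r''})-\log L_{\hat V}(X).$$
In both terms, the coefficients of $\hat V$ are computed from the unshifted path $X$. The function $\hat h$ has degree two in $\xi'$. By linearity, it obeys \eqref{pair} with $\hat V$ in place of $S$.

Let $\Omega$ be the event that $|I_{e_\lambda}(X+\gamma)|\le k^2|\lambda|^3$ for every $\lambda$ and every sum $\gamma$ of at most two distinct bumps of the second kind. It does not depend on $S$. On $\Omega\cap\Sigma$, identity \eqref{pair} gives $|\hat h|\le k^C$ for all $\xi'$ and $r''$. Let $\exp_q$ be the Taylor polynomial of the exponential of degree $q=\lceil C_1+2\rceil k$. We define
$$a_{\gamma_r}[P](X)=\one_{\Omega\cap\Sigma}\sum_\xi\Phi(\xi)\,\exp_q\big(-\hat h(\xi',r'')\big)\,K_\xi(r).$$
For fixed $r''$, the product $\Phi\exp_q(-\hat h)$ has degree at most $Ck$ and is bounded by $k^{Ck}\|P\|$. By \eqref{walsh}, only vectors $r$ with at most $Ck$ nonzero entries contribute. Their shifts $\gamma_r$ form our family. There are at most $k^{Ck}$ of them, and each coefficient is at most $k^{Ck}\|P\|$.

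By \eqref{scale}, $\|\dot\gamma_i\|_H\le C$ on $\mathcal I_1$, and $\sum_{\mathcal I_2}\|\dot\gamma_i\|_H\le Ck^{18}\eps_2\le1$. By Lemma \ref{l2}, $|\langle\dot\gamma_i,\dot\gamma_{i'}\rangle|\le C\eps^8$ for distinct $i,i'\in\mathcal I_1$. Hence $\|\dot\gamma_r\|_H^2\le Ck$ on the family. This proves assertion 1.

\paragraph{Step 4: the event $\cG_S$.}
For $i\in\mathcal I_1$ and $l\in\{0,1,2,3\}$, write $\Delta_{i,l}=\Delta_{l\gamma_i}$ and
$$\Delta_i^*=\Delta_{i,3}-3\Delta_{i,2}+3\Delta_{i,1}=\gamma_i^3\int_{[0,1]^3}(\partial_x^3S)[X+(u_1+u_2+u_3)\gamma_i]\,du.$$
Use this formula, its first-order analogue and \eqref{scale}. On $\{R\le k\}$ they give
\begin{equation}\label{norms}
\|\Delta_{i,l}\|_H\le Ck\eps,\quad\|\Delta_i^*\|_H\le Ck\eps^{1+2H}\quad(i\in\mathcal I_1),\qquad
\|\dot\gamma_i\|_H+\|\Delta_{\gamma_i}\|_H\le C\eps_2\quad(i\in\mathcal I_2).
\end{equation}
Let $\cG_S$ be the part of $\Omega\cap\{R\le k\}$ on which, for all sites of the relevant kind,
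$$\Big|\int\cK\Delta_{i,l}\,dB\Big|\le k^2\eps,\quad\Big|\int\cK\Delta_i^*\,dB\Big|\le k^2\eps^{1+2H}\quad(i\in\mathcal I_1),\qquad\Big|\int\cK\Delta_{\gamma_i}\,dB\Big|\le k\eps_2\quad(i\in\mathcal I_2).$$
By \eqref{mom}, $\PP_0(R>k)\le Ce^{-ck^2}$. By (F4), each of the polynomially many displayed conditions fails on $\{R\le k\}$ with probability at most $2e^{-ck^2}$. Also $\|e_\lambda[X]\|_H\le CR|\lambda|^2$, so that
$$\PP_0\big(|I_{e_\lambda}|>k^2|\lambda|^3,\ R\le k\big)\le2e^{-ck^2|\lambda|^2}.$$
We sum over $\lambda$, and pass to the shifts in the definition of $\Omega$ by \eqref{CM} and the Cauchy--Schwarz inequality. Altogether, $\PP_0(\cG_S^c)\le e^{-ck^2}$.

From now on $X\in\cG_S\cap\Sigma$. There are $k^{18}$ sites of the second kind, so \eqref{h}, \eqref{pair} and \eqref{norms} give
\begin{equation}\label{h2}
|h(\gamma_{r''})|\le Ck^{19}\eps_2+Ck^{36}\eps_2^2\le1\qquad\text{for all }r''.
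\end{equation}

\paragraph{Step 5: sites of the first kind.}
Let $i\in\mathcal I_1$. Lemma \ref{l2} gives $|\langle\dot\gamma_i,S[X]\rangle|\le Ck\eps^{1-\iota}$. With Step 4, this yields $|h(l\gamma_i)|\le Ck^2\eps^{1-\iota}$, and so
$$e^{h(l\gamma_i)}=1+h(l\gamma_i)+O(k^4\eps^{2-2\iota}).$$
We now take the third difference in $l$ of each term of \eqref{h}. The first two terms become the same expressions in $\Delta_i^*$, and contribute $O(k^2\eps^{1+2H})$. The third term contributes $O(k^2\eps^2)$. The term $l\langle\dot\gamma_i,S[X]\rangle$ is linear in $l$ and disappears. For the remaining term, note that on the support of $\gamma_i$
\begin{equation}\label{taylor}
\Delta_{i,l}(t)=l\gamma_i(t)\,\partial_xS(t,X_t)+\tfrac12l^2\gamma_i(t)^2\,U_1(s_i,X_{s_i})+O(k\eps^{2H+\eta}).
\end{equation}
By Lemmas \ref{l2} and \ref{l3}, there is a number $Z_i$, independent of $l$, such that
$$l\langle\dot\gamma_i,\Delta_{i,l}\rangle=l^2Z_i+\tfrac16l^3\eps^{1+H}U_1(s_i,X_{s_i})+O(k\eps^{1+H+\eta}).$$
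The third differences of $l^2$ and $l^3$ are $0$ and $6$. Since $1-H-2\iota=6\iota\le\eta$, we conclude that
\begin{equation}\label{y1}
y_i:=\sum_{l=0}^3d_i(l)\,e^{h(l\gamma_i)}=A^{-1}U_1(s_i,X_{s_i})+O(k^4\eps^{6\iota}).
\end{equation}

Next we bound the interactions of $i$ with the other sites. Since $\int\gamma_i=0$, \eqref{taylor} gives $|\int\Delta_{i,l}|\le Ck\eps^{1+H+\eta}$. Also $\|\Delta_{i,l}\|_{L^1}\le C\eps^{1+H}$. Expanding the kernel of $\cA$ to first order, we get for $|t-s_i|\ge2\eps$
$$|\cA\Delta_{i,l}(t)|\le Ck\eps^{1+H+\eta}\big(|t-s_i|^{-2H}+|t-s_i|^{-1-2H}\big).$$
In the rest of this step, $C_2$ denotes absolute exponents, which do not depend on $E$. The last bound shows that $D(\Delta_{i,l})$ is $O(k^{C_2}\eps^{1+H+\eta})$, and so is $\cA\Delta_{i,l}$ on the supports of the other bumps. Lemma \ref{l1} therefore gives
\begin{align*}
|\langle\Delta_{i,l},\Delta_{i',l'}\rangle|&\le Ck^{C_2}\eps^{2+2H+\eta},&&i'\in\mathcal I_1\setminus\{i\},\\
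|\langle\Delta_{i,l},\dot\gamma_{i'}-\Delta_{\gamma_{i'}}\rangle|&\le Ck^{C_2}\eps^{1+H+\eta},&&i'\in\mathcal I_2.
\end{align*}
In the second line we used that $\dot\gamma_{i'}-\Delta_{\gamma_{i'}}$ has bounded $L^1$ norm and, by \eqref{scale}, bounded $D$. The other terms of $J$ pair the derivative of a bump of the first kind with a function that vanishes near that bump. They are $O(k\eps^{10})$ by Lemma \ref{l2}.

Put $B_i=\eps^{-1-H}$ on $\mathcal I_1$ and $B_i=k^{63}$ on $\mathcal I_2$. Summing over the pairs that meet $\mathcal I_1$, we obtain
\begin{equation}\label{Jsum}
\sum B_iB_{i'}\max_{r_i,r_{i'}}|J(r_i\gamma_i,r_{i'}\gamma_{i'})|\le Ck^{C_2}\eps^\eta.
\end{equation}
We fix $E\ge1000$ so large that \eqref{Jsum} is $O(1/k)$ and the error in \eqref{y1} is $O(k^{-201})$.

Now $|y_i|\le\frac12$, so $\pi(\xi')=\prod_{\mathcal I_1}\frac12(1+\xi_iy_i)$ is the law of independent signs with means $y_i$. For fixed $\xi'$, the signed measures
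$$\mathfrak m_i(l)=\frac{(\one_{l=0}+\xi_id_i(l))\,e^{h(l\gamma_i)}}{1+\xi_iy_i},\qquad i\in\mathcal I_1,$$
have mass $1$ and total variation at most $CB_i$. Apply Lemma \ref{l4} to the pairs that meet $\mathcal I_1$, with Dirac masses at the sites of the second kind. By \eqref{pair} and \eqref{h2},
\begin{equation}\label{Q}
Q(\xi',r''):=\sum_{r'}K_{\xi'}(r')\,e^{h(\gamma_r)}\quad\text{satisfies}\quad|Q(\xi',r'')|\le C\pi(\xi').
\end{equation}

Call $\xi'$ \emph{typical} if $|\hat c_\lambda-c_\lambda(S)|\le k^{-200}$ whenever $|\lambda|\le k$ and $\lambda_2\ne0$. By \eqref{psi}, \eqref{quad} and \eqref{y1}, the mean of such a $\hat c_\lambda$ under $\pi$ is $c_\lambda(S)+O(k^{-201})$. Since $\sum_iw_{\lambda i}^2\le Ck^{-402}$, Hoeffding's inequality gives
\begin{equation}\label{typ}
\pi(\xi'\text{ is not typical})\le e^{-ck^2}.
\end{equation}

\paragraph{Step 6: sites of the second kind.}
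The interactions between these sites are too large for Lemma \ref{l4}. The factor $e^{-\hat h}$ serves to cancel them. Let $\xi'$ be typical. Then
$$\sum_\lambda|\lambda|^3|c_\lambda(V-\hat V)|\le Ck^{-195}+Ck^{5-\beta}\le Ck^{-195}.$$
In particular $\|V-\hat V\|_{C^1}\le Ck^{-195}$. We have $I_V=\sum c_\lambda(V)I_{e_\lambda}$ almost surely, because the expansion of $V$ converges in $C^1$. By the definition of $\Omega$,
$$|\log L_V(X+\gamma)-\log L_{\hat V}(X+\gamma)|\le Ck^{-193}$$
for every sum $\gamma$ of at most two bumps of the second kind. Values at these shifts determine all the coefficients in \eqref{pair}. On the other hand,
$$\log L_S-\log L_V=\int\cK p\,dB-\langle V[X],p\rangle-\tfrac12\|p\|_H^2.$$
Put $z_i=\langle\dot\gamma_i-\Delta_{\gamma_i},p\rangle$. Combining the last two displays, we get
\begin{equation}\label{resid}
h(\gamma_{r''})-\hat h(\xi',r'')=\sum_{i\in\mathcal I_2}r_i(z_i+\tilde h_i)+\sum_{i<i'\text{ in }\mathcal I_2}r_ir_{i'}\tilde J_{ii'},\qquad|\tilde h_i|,\ |\tilde J_{ii'}|\le Ck^{-193}.
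\end{equation}
By \eqref{fp} and an integration by parts,
\begin{align*}
z_i=-\int(f_p'\gamma_i+f_p\Delta_{\gamma_i})\,dt
&=\int\varpi^{-1-\alpha}\gamma_i\,\big(U_2(t,X_t)+O(\eps_2^2)\big)\,dt\\
&=\varpi(s_i)^{-1-\alpha}\eps_2^3\,\big(U_2(s_i,X_{s_i})+O(k\eps_2^\eta+k^6\eps_2)\big).
\end{align*}
Hence $|z_i|\le Ck^{-54}$. Together with \eqref{h2} and \eqref{resid}, this gives $|\hat h(\xi',r'')|\le2$. It also gives
$$y_i:=d_i(1)\big(e^{z_i+\tilde h_i}-1\big)=A^{-1}U_2(s_i,X_{s_i})+O(k^{-8}),\qquad i\in\mathcal I_2.$$
So $\pi(\xi''|\xi')=\prod_{\mathcal I_2}\frac12(1+\xi_iy_i)$ is a probability law. Let $\lambda\in\Lambda$ with $\lambda_2=0$. By \eqref{psi} and \eqref{quad}, the mean of $\hat c_\lambda$ under this law is $c_\lambda(S)+O(k^{-5})$, and $\sum_iw_{\lambda i}^2\le Ck^{-6}$. Hoeffding's inequality yields
\begin{equation}\label{typ2}
\pi\Big(\max_{\lambda\in\Lambda}|\hat c_\lambda-c_\lambda(S)|>k^{-2}\,\Big|\,\xi'\Big)\le e^{-ck^2}.
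\end{equation}

Define $\mathfrak m_i$ on $\mathcal I_2$ as in Step 5, with $l(z_i+\tilde h_i)$ in place of $h(l\gamma_i)$. Then $|\mathfrak m_i|\le CB_i$. We apply Lemma \ref{l4} to all the sites. The pairs that meet $\mathcal I_1$ are controlled by \eqref{Jsum}. The pairs inside $\mathcal I_2$ now carry the interactions $\tilde J_{ii'}$, and they contribute at most $Ck^{36+126-193}$ to $\zeta$. Therefore, for typical $\xi'$ and every $\xi''$,
\begin{equation}\label{coins}
\sum_{r''}K_{\xi''}(r'')\,e^{-\hat h(\xi',r'')}\,Q(\xi',r'')=\pi(\xi')\,\pi(\xi''|\xi')\,\big(1+O(1/k)\big).
\end{equation}

\paragraph{Step 7: conclusion.}
By the definitions,
$$\sum_ra_{\gamma_r}[P]\,e^{h(\gamma_r)}=\sum_{\xi'}\sum_{r''}\Phi_{r''}(\xi')\,\exp_q\big(-\hat h(\xi',r'')\big)\,Q(\xi',r'').$$
By \eqref{C1}, \eqref{Q} and \eqref{typ}, the vectors $\xi'$ that are not typical contribute at most $k^{Ck}e^{-ck^2}\|P\|$. For typical $\xi'$ we have $|\hat h|\le2$. Replacing $\exp_q$ by $\exp$ then costs at most $Ck^{C_1k}\,2^q\|P\|/q!$. Both errors are $O(\|P\|/k)$. By \eqref{coins}, the sum that remains is
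$$\sum_{\xi'\text{ typical}}\ \sum_{\xi''}\Phi(\xi)\,\pi(\xi')\,\pi(\xi''|\xi')\,\big(1+O(1/k)\big).$$
Outside the event in \eqref{typ2}, we have $|\Phi|\le\|P\|$ and $|\Phi-P(c(S))|\le\omega_k(P)$. On that event we use $|\Phi|\le k^{Ck}\|P\|$. By \eqref{typ} and \eqref{typ2}, the sum equals $P(c(S))+O(\omega_k(P))$. This proves assertion 2. \qed

\subsection{Proof of Proposition \ref{p3}}

By \eqref{CM},
$$\E_S\,g[P]=\E_0\Big[G(X)\sum_\gamma a_\gamma[P](X)\,L_S(X+\gamma)\Big].$$
Since $\|\dot\gamma\|_H^2\le Ck$, each fixed moment of $\cE_\gamma$ under $\PP_0$ is at most $e^{Ck}$. Thus $\E_0L_S(X+\gamma)^2=\E_0[L_S^2\cE_\gamma]\le e^{Ck}$ by \eqref{mom}. By H\"older's inequality, the event $\cG_S^c$ contributes at most $k^{Ck}e^{-ck^2}\|P\|$ to the expectation. In the same way, $\E_S[|G|\one_{\cG_S^c}]\le C/k$. The coefficients vanish outside $\Sigma$. Hence Proposition \ref{p2} gives
$$\E_S\,g[P]=\E_S\Big[G\one_{\cG_S\cap\Sigma}\big(P(c(S))+O(\omega_k(P))\big)\Big]+O(\|P\|/k),$$
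and the first claim follows from Proposition \ref{p1}.

For the second claim, $\E_Sg[P]^2\le C\|g[P]\|^2_{L^4(\PP_0)}$ by \eqref{mom}. Moreover,
$$\E_0\big[G(X-\gamma)^4\cE_\gamma^4\big]\le\big(\E_0[G(X-\gamma)^8\cE_\gamma]\big)^{1/2}\big(\E_0\cE_\gamma^7\big)^{1/2}\le e^{Ck}.$$
It remains to sum over $\gamma$, using assertion 1 of Proposition \ref{p2}. \qed

\subsection{Proof of Theorem \ref{t1}}

\paragraph{Upper bound.}
For $F\in\mathcal L$, put $P_F=\int F(S_u)P_u\,\rho(du)\in\Pi_k$. The map $u\mapsto F(S_u)$ is bounded by $C$ on $\mathcal B$ and is $1$-Lipschitz in each coordinate. By (F2), for $z\in\mathcal B$,
$$|P_F(z)-F(S_z)|\le C\sum_{\lambda\in\Lambda}\frac{\varrho_\lambda}{k_\lambda}\le\frac Ck\sum_\lambda|\lambda|^{-3}\le\frac Ck.$$
Since $\Lambda$ has $O(k^{2/3})$ elements, it follows that $\omega_k(P_F)\le C/k$. Also
$$\|S-S_{c(S)}\|_\infty\le C_*\sum_{\lambda\notin\Lambda}|\lambda|^{-6}\le Ck^{-4/3}.$$
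Proposition \ref{p3} therefore gives $|\E_Sg[P_F]-F(S)|\le C/k$, uniformly in $S$ and $F$. Integrating with respect to $\mu$, we obtain $\cW(\E_\mu\tilde\mu_n,\mu)\le C/k$.

Next, $\|P_u\|\le\prod(2k_\lambda+1)\le e^{Ck}$. The second bound of Proposition \ref{p3} yields
$$\E_\mu\cW(\tilde\mu_n,\E_\mu\tilde\mu_n)\le C\int\big(n^{-1}\E_\mu\,g[P_u](X^1)^2\big)^{1/2}\rho(du)\le k^{Ck}n^{-1/2}.$$
By the definition of $\hat\mu_n$, we have $\cW(\hat\mu_n,\mu)\le2\cW(\tilde\mu_n,\mu)+1/k$. Hence
$$\sup_\mu\E_\mu\cW(\hat\mu_n,\mu)\le\frac Ck+\frac{k^{Ck}}{\sqrt n}.$$
For $k=\lfloor c_0\log n/\log\log n\rfloor$ with $c_0$ small, the last term is at most $n^{-1/4}$.

\paragraph{Lower bound.}
This is the moment-matching argument of \cite{KV,WY}. Let $k=\lceil3\log n/\log\log n\rceil$, and let $N$ be uniform on $\{0,\dots,k-1\}$. Let $\mu_0$ and $\mu_1$ be the laws of the constant drifts $M\cos(2N\pi/k)$ and $M\cos((2N+1)\pi/k)$. Their moments agree up to order $k-1$. The atoms of $\mu_0$ in $[-M/2,M/2]$ have total mass at least $c$, and they lie at distance at least $c/k$ from the support of $\mu_1$. So $\cW(\mu_0,\mu_1)\ge c/k$.

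For constant drifts, $\E_0[L_\phi L_{\phi'}]=e^{v\phi\phi'}$ with $v=\|1\|_H^2$. Hence
$$\E_0\Big(\int L_\phi\,d(\mu_0-\mu_1)\Big)^2=\sum_{l\ge k}\frac{v^l}{l!}\Big(\int\phi^l\,d(\mu_0-\mu_1)\Big)^2\le4\sum_{l\ge k}\frac{(vM^2)^l}{l!}=n^{-3+o(1)}.$$
The total variation distance between the laws of the two samples is thus at most $n^{-1/2+o(1)}$. Le Cam's two-point inequality completes the proof. \qed

\subsection{Proofs of Corollary \ref{c1} and Proposition \ref{p4}}

If $\mu$ and $\mu'$ give the same law to a path, then $\hat\mu_n$ converges in probability to both, so $\mu=\mu'$. Extend each coordinate of $\Theta$ to a Lipschitz function on $C(\DD)$. The image of $\hat\mu_n$ under this extension has the risk stated in Corollary \ref{c1}.

Now let $H=\frac12$. For small $\vartheta>0$, put
$$u_\pm(t,x)=1\pm\vartheta e^{2\pi^2(t-T)}\sin2\pi x,\qquad S_\pm=\partial_x\log u_\pm.$$
The drifts $S_\pm$ are nonzero elements of $\cS$. We have $\partial_tu_\pm+\frac12\partial_x^2u_\pm=0$ and $u_\pm(0,0)=1$, so It\^o's formula gives $L_{S_\pm}=u_\pm(T,X_T)$. Therefore $\frac12(\PP_{S_+}+\PP_{S_-})=\PP_0$. The laws $\frac12(\delta_{S_+}+\delta_{S_-})$ and $\delta_0$ prove Proposition \ref{p4}. \qed

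\section*{Appendix}

\begin{itemize}
\item[(F1)] \emph{Wiener integrals} \cite{MMV}. For $H>\frac12$ and $f,g\in L^{1/H}(\R)$, the integrals of $f$ and $g$ against a two-sided fBm have covariance $\int f\,(\kappa*g)$. Its absolute value is at most $C\|f\|_{L^{1/H}}\|g\|_{L^{1/H}}$, by the Hardy--Littlewood inequality.

\item[(F2)] \emph{Polynomial approximation} \cite{DL}. A $C^l$ function on an interval, a circle or their product is within $C_ld^{-l}$ times its $C^l$ norm of a polynomial of degree at most $d$ in each variable, algebraic or trigonometric as appropriate. A polynomial $P$ of degree $d$ satisfies $\|P'\|_\infty\le d^2\|P\|_\infty$ on $[-1,1]$ (Markov), and $|P(x)|\le(2|x|)^d\sup_{[-1,1]}|P|$ for $|x|\ge1$. For trigonometric polynomials, $d^2$ is replaced by $d$ (Bernstein).

For $d\ge1$ there is an even trigonometric polynomial $j_d$ of degree at most $d$ and mean $1$, with $0\le j_d\le2d+1$ and $\int_{-\pi}^\pi|\theta|j_d(\theta)\,d\theta\le C/d$ (Jackson). Put
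$$\mathcal J_d(\cos\theta,\cos\theta')=\tfrac12\big(j_d(\theta-\theta')+j_d(\theta+\theta')\big).$$
Then $\mathcal J_d(z,u)$ has degree at most $d$ in $z$. For $|z|\le1$ it is a probability density in $u$ with respect to the arcsine law, under which $|u-z|$ has mean at most $C/d$.

\item[(F3)] \emph{The P\'olya--Szeg\H o relation} \cite{PS}. For $0<s<1$ and $|x|\le1$, the Gegenbauer polynomials satisfy
$$\int_{-1}^1\frac{C_l^{s/2}(y)\,dy}{|x-y|^s(1-y^2)^{(1-s)/2}}=\frac{\pi\,\Gamma(l+s)}{l!\,\Gamma(s)\cos(\pi s/2)}\,C_l^{s/2}(x).$$
Take $s=2-2H$. The polynomials orthonormal for $\varpi^{-\alpha}$ on $[0,T]$ are then eigenfunctions of $u\mapsto\int_0^T\kappa(\cdot-t)\varpi(t)^{-\alpha}u(t)\,dt$, with eigenvalues of exact order $(1+l)^{1-2H}$. Their uniform norms are $O(1+l)$ \cite{Sz}.

\item[(F4)] \emph{Exponential inequalities.} A continuous local martingale $N$ with $N_0=0$ and quadratic variation $[N]$ satisfies
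$$\E e^{N_T}\le\big(\E e^{2[N]_T}\big)^{1/2},\qquad\PP\big(|N_T|>x,\ [N]_T\le y^2\big)\le2e^{-x^2/(2y^2)}.$$
Independent signs $\xi_i$ satisfy $\PP(|\sum w_i(\xi_i-\E\xi_i)|>x)\le2\exp(-x^2/(2\sum w_i^2))$ (Hoeffding).
\end{itemize}

\end{document}
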